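\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}\quad}{\hfill\rule{.25cm}{.25cm}\medskip}

\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\cA{{\cal A}}
\def\1{{\bf 1}}

\begin{document}

\title{\bf Can a constant control beat a sophisticated agent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang showed that a deterministic time inconsistent control problem in continuous time can have a unique equilibrium which is strictly dominated by another control at every time before the horizon. We give a simpler proof, by means of a linear example in which both controls are constant. As in Zhang's work, controls are functions of time and uniqueness is up to null sets. The same example shows that the naive strategy can be dominated.
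\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, strong equilibrium, Pareto dominance, sophisticated agents, naive strategy.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 49L20, 91A65

\section{Introduction}
\label{sect-intro}

When today's optimal plan will not be optimal tomorrow, an agent may commit to it anyway, may naively optimize anew at each instant, or may look for an equilibrium of the game among her successive selves. These alternatives go back to Strotz \cite{Strotz}, and an agent who takes the last one is called sophisticated. For the continuous time theory we refer to Ekeland-Lazrak \cite{EL}, Yong \cite{Yong}, and Bj\"ork-Khapko-Murgoci \cite{BKM}, and for the refinement known as strong equilibrium to Huang-Zhou \cite{HZ} and He-Jiang \cite{HJ}.

Zhang \cite{Zhang} proved that there is a deterministic control problem on a finite interval $[0,T]$, with dynamic cost $J(t,\a)$, which has a unique equilibrium $\a^*$ and a control $\hat\a$ satisfying
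\begin{equation}
\label{Pareto}
J(t,\hat\a)<J(t,\a^*),\quad 0\le t<T;\qquad J(T,\hat\a)=J(T,\a^*).
\end{equation}
Controls are measurable functions of time with values in $[-1,1]$, identified when they agree almost everywhere. The cost is a component of a two dimensional backward system, and the equilibrium is strong. In that example the cost is quadratic in the control, and both a coefficient of the system and the control $\hat\a$ switch infinitely often near $T$.

The purpose of this note is to prove the same theorem, with all the features of the setting just listed, from the linear cost
\[
J(t,\a)=\int_t^T (T+2t-3s)\,\a_s\,ds.
\]
The kernel is positive for $s$ near $t$, so each self takes the lowest action, whatever the others do. The kernel has negative integral over $[t,T]$, so each self would be better off if all of them raised their actions by the same amount. These two facts are the whole proof. No partition of the time interval and no infinite series is needed.

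The mechanism is that of the prisoner's dilemma, an analogy already drawn in \cite{Zhang}. In discrete time the inefficiency of such equilibria has been known at least since Phelps-Pollak \cite{PP}; see also Heifetz-Minelli-Polemarchakis \cite{HMP}. Our system modifies a linear example of time inconsistency in Karnam-Ma-Zhang \cite[Section 2.5]{KMZ}. It is also close to the second example of \cite[Section 4]{Zhang}, which concerns the naive strategy and in whose computation the function $T+2t-3s$ appears. Remarks \ref{rem-weight} and \ref{rem-naive} explain why neither example gives the full theorem as it stands.

Section \ref{sect-example} contains the example and the complete proof of the theorem. Sections \ref{sect-inconsistent} and \ref{sect-naive} read off the time inconsistency and the naive strategy from the same kernel. Section \ref{sect-original}, which is independent of these arguments, shortens the proof for Zhang's own example.

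\section{A linear example}
\label{sect-example}

Fix $T>0$, and let $\cA$ be the set of Borel functions $\a:[0,T]\to[-1,1]$, identified when equal a.e. For $\a\in\cA$ define the backward system
\begin{equation}
\label{system}
Y^{1,\a}_t:=\int_t^T\a_s\,ds,\qquad
Y^{2,\a}_t:=\int_t^T\big[(T-s)\a_s-2Y^{1,\a}_s\big]ds,
\end{equation}
and consider the problem
\begin{equation}
\label{Vt}
V_t:=\inf_{\a\in\cA}J(t,\a),\qquad J(t,\a):=Y^{2,\a}_t.
\end{equation}
By Fubini's theorem $\int_t^TY^{1,\a}_s\,ds=\int_t^T(s-t)\a_s\,ds$, and hence
\begin{equation}
\label{kernel}
J(t,\a)=\int_t^TK(t,s)\a_s\,ds,\qquad K(t,s):=T+2t-3s.
\end{equation}

We use the notion of equilibrium of \cite{Zhang}. Write $\a\oplus_r\b$ for the control equal to $\a$ on $[0,r)$ and to $\b$ on $[r,T]$.

\begin{defn}
\label{defn-eq}
A control $\b\in\cA$ is an equilibrium if
\begin{equation}
\label{eq}
\liminf_{\d\downarrow0}\frac1\d\big[J(t,\a\oplus_{t+\d}\b)-J(t,\b)\big]\ge0
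\quad\mbox{for all } t\in[0,T),\ \a\in\cA.
\end{equation}
It is a strong equilibrium if, for each such $t$ and $\a$, the bracket is nonnegative for all sufficiently small $\d>0$.
\end{defn}

\begin{prop}
\label{prop-eq}
Problem \eqref{Vt} has exactly one equilibrium, namely $\a^*\equiv-1$, and it is strong.
\end{prop}
\begin{proof}
By \eqref{kernel}, the bracket in \eqref{eq} equals
\[
\int_t^{t+\d}K(t,s)(\a_s-\b_s)\,ds.
\]
If $\b\equiv-1$ and $\d\le(T-t)/3$, both factors of the integrand are nonnegative. So $\a^*$ is a strong equilibrium.

Conversely, let $\b$ be an equilibrium and take $\a\equiv-1$. Since $K(t,s)=T-t+O(\d)$ on $[t,t+\d]$, at each Lebesgue point $t<T$ of $\b$ condition \eqref{eq} reads $(T-t)(-1-\b_t)\ge0$. Thus $\b=-1$ a.e.
\end{proof}

\begin{prop}
\label{prop-dom}
For problem \eqref{Vt}, the controls $\a^*\equiv-1$ and $\hat\a\equiv0$ satisfy \eqref{Pareto}.
\end{prop}
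\begin{proof}
The affine function $K(t,\cdot)$ goes from $T-t$ at $s=t$ to $-2(T-t)$ at $s=T$. Therefore $J(t,\a^*)=\frac12(T-t)^2$, while $J(t,\hat\a)=0$.
\end{proof}

This completes the proof of Zhang's theorem.

\begin{rem}
\label{rem-weight}
The weight $T-s$ in \eqref{system} is what makes the domination last until the horizon. If the kernel in \eqref{kernel} is replaced by a continuous one with $K(T,T)\ne0$, then it has constant sign near $(T,T)$. The argument above shows that any equilibrium equals $-{\rm sign}\,K(T,T)$ a.e.\ near $T$. It is then optimal for all $t$ near $T$, and \eqref{Pareto} fails. The same obstruction applies to \cite[Section 2.5]{KMZ}, where the kernel is $1+t-s$. Our kernel is homogeneous in $(T-t,T-s)$, so all the selves face the same dilemma up to scale.
\end{rem}

\section{The time inconsistency}
\label{sect-inconsistent}

For $t<T$, the function $K(t,\cdot)$ changes sign at $\theta_t:=(T+2t)/3\in(t,T)$. This gives the optimal controls explicitly.

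\begin{prop}
\label{prop-opt}
For $t\in[0,T)$, a control is optimal for $V_t$ in \eqref{Vt} if and only if it agrees a.e.\ on $[t,T]$ with
\begin{equation}
\label{opt}
\a^t:=-\1_{[0,\theta_t)}+\1_{[\theta_t,T]}.
\end{equation}
\end{prop}
\begin{proof}
We have $K(t,s)\a_s\ge-|K(t,s)|$, and for $s\ne\theta_t$ equality holds exactly when $\a_s=\a^t_s$. Now integrate over $[t,T]$.
\end{proof}

\begin{prop}
\label{prop-inconsistent}
If $0\le t<t'<T$, no control is optimal for both $V_t$ and $V_{t'}$. In particular, problem \eqref{Vt} is time inconsistent.
\end{prop}
\begin{proof}
On the nonempty interval $(\max\{t',\theta_t\},\theta_{t'})$ we have $\a^t=1$ and $\a^{t'}=-1$.
\end{proof}

\section{Non-optimality of the naive strategy}
\label{sect-naive}

At each time $t<T$, a naive agent takes the first action $\a^t_t$ of her current optimal plan, which we read from the right continuous version \eqref{opt}. Since $\theta_t>t$, this action is $-1$. The naive strategy for \eqref{Vt} is therefore $\a^*$, and by Proposition \ref{prop-dom} it is dominated by $\hat\a\equiv0$ in the sense of \eqref{Pareto}. Thus one example serves for both kinds of agent.

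\begin{rem}
\label{rem-naive}
For the naive agent, \cite[Section 4]{Zhang} uses the separate cost $\int_t^T|\a_s-2(s-t)|\,ds$ with real valued controls, and shows that the naive strategy $0$ is dominated. Equilibria of that problem are not discussed there. The largest amount that self $t$ can save by leaving the control $0$ on $[t,t+\d)$ is $\d^2$, attained by $\a_s=2(s-t)$. So $0$ is an equilibrium of that problem, but not a strong one.
\end{rem}

\section{The original example revisited}
\label{sect-original}

We finally give a short verification of the particular example in \cite[Section 2]{Zhang}. The data and the controls below are Zhang's; we shorten only the proofs of uniqueness and of domination. Let $T=1$, $t_n:=1-2^{-n}$ and $s_n:=(t_n+3t_{n+1})/4$ for $n\ge0$. Set
\[
(c(s),\tilde\a_s):=
\begin{cases}
(1,1),& s\in[t_n,s_n),\\
(6,-1),& s\in[s_n,t_{n+1}),
\end{cases}
\qquad
\tilde J(t,\a):=\int_t^Tc(s)\a_sY^{1,\a}_s\,ds,\quad \a\in\cA.
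\]

\begin{prop}
\label{prop-original}
For the cost $\tilde J$, the control $0$ is the unique equilibrium, and it is strong. Moreover, $\tilde J(t,\tilde\a)<0=\tilde J(t,0)$ for all $t<T$, and both costs vanish at $T$.
\end{prop}
\begin{proof}
Write $Y:=Y^{1,\a}$ for the control $\a$ under consideration. Then $(|Y|^2)'=-2\a Y$ a.e., so whenever $c$ is constant on $[a,b)$,
\begin{equation}
\label{square}
\int_a^bc(s)\a_sY_s\,ds=\frac{c(a)}2\big(|Y_a|^2-|Y_b|^2\big).
\end{equation}

(i) For small $\d$, \eqref{square} gives $\tilde J(t,\a\oplus_{t+\d}0)=\frac{c(t)}2\big(\int_t^{t+\d}\a_s\,ds\big)^2\ge0$. So $0$ is a strong equilibrium. Conversely, let $\a$ be an equilibrium. Deviating to $0$ on $[t,t+\d)$ changes the cost by $-\int_t^{t+\d}c(s)\a_sY_s\,ds$, so $\a Y\le0$ a.e.\ by Lebesgue's differentiation theorem. Hence $|Y|^2$ is nondecreasing. As $Y_T=0$, we get $Y\equiv0$, and so $\a=0$ a.e.

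(ii) Take $\a=\tilde\a$, fix $n$, and put $h:=2^{-n-3}$. On each $[t_m,t_{m+1})$ the mean of $\tilde\a$ is $\frac34-\frac14=\frac12$, so $Y_{t_n}=\frac12(1-t_n)=4h$. Thus $Y$ falls from $4h$ to $h$ on $[t_n,s_n]$ and rises to $2h$ on $[s_n,t_{n+1}]$. By \eqref{square},
\[
\int_t^{t_{n+1}}c(s)\tilde\a_sY_s\,ds=
\begin{cases}
\frac12(|Y_t|^2-h^2)-9h^2\le-\frac32h^2, & t\in[t_n,s_n),\\[2pt]
3(|Y_t|^2-4h^2)<0, & t\in[s_n,t_{n+1}).
\end{cases}
\]
For every $t<T$, the integral $\tilde J(t,\tilde\a)$ is a sum of terms of this form, and is therefore negative.
\end{proof}

\end{document}
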